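\documentclass{IEEEtran}
\usepackage{amssymb,amsthm,amsmath}
\newcommand\R{\mathbb R}
\newcommand\F{\mathbb F}
\newcommand\PP{\mathbb P}
\newcommand\cO{\mathcal O}
\newcommand\cC{\mathcal C}
\newcommand\cU{\mathcal U}
\newcommand\cV{\mathcal V}
\newcommand\cN{\mathcal N}
\newcommand\one{\mathbf 1}
\newcommand\eps{\varepsilon}
\newcommand\OPT{\text{\upshape OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Shannon bound is polynomially tight for bipartite secret sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bipartite access structure the participants form two groups, and a
coalition is judged only by the number of its members from each group. The
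Shannon complexity $\kappa$ of such a structure is the optimum of a
submodular optimization problem in the plane, and it is a lower bound on the
ratio of share size to secret size. We prove a converse. Every bipartite
structure has a perfect linear scheme, for sufficiently long secrets, whose
ratio is at most $(2\kappa)^C$. Here $C$ is an absolute constant, so the
bound does not depend on the number of participants.

The same holds for the two-dimensional case of Csirmaz's continuous
optimization problem. The discretizations of a secret sharing curve have
bounded complexity if and only if the continuous optimum is finite, and then
their complexity is bounded by a polynomial of that optimum.

The proof uses an entropy-like function to straighten subsets of the corners
of the structure by M\"obius transformations of intervals. Each
transformation is then simulated by a line bundle on a curve in
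$\PP^1\times\PP^1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A perfect secret sharing scheme lets the qualified coalitions of an access
structure $\Gamma$ recover a secret, and gives all other coalitions no
information about it. Its \emph{complexity} is the size of the largest share
divided by the size of the secret. Following \cite{CMP}, let
$\sigma(\Gamma)$ be the infimum of the complexity over all schemes, and
$\lambda(\Gamma)$ the infimum over linear schemes, in which the secret is a
vector of arbitrary length. The best lower bound implied by the Shannon
inequalities is the \emph{Shannon complexity} $\kappa(\Gamma)$. Thus
$1\le\kappa\le\sigma\le\lambda$. In general the two ends are far apart: on
$n$ participants $\kappa\le n$ \cite{size}, while $\lambda$ can be
$n^{\Omega(\log n)}$ \cite{BBPT}.

Bipartite structures were introduced by Padr\'o and S\'aez \cite{PS}. For
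them $\kappa$ is the value of a linear program on a planar grid \cite{FMPV}.
Csirmaz, Mat\'u\v s and Padr\'o \cite{CMP} solved this program for several
families and proposed a continuous version. Csirmaz \cite{cont} developed
that version into an optimization problem for \emph{entropy-like} functions,
in the hope that it would explain the discrete case.

Both problems give only lower bounds on $\sigma$, as their solutions need
not come from any scheme. Matching linear schemes are known when $\kappa=1$
\cite{PS,FMP}, and for a few other families, such as regular staircases of
height one \cite{FMPV,CMP}. The obvious general construction treats the
steps of the staircase separately, and its complexity is their number. We
know of no earlier bound on $\sigma$ in terms of $\kappa$ alone that covers
all bipartite structures.

Theorem \ref{thm:main} gives such a bound. There is an absolute constant $C$
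such that every bipartite $\Gamma$ satisfies
$$
 \kappa(\Gamma)\le\sigma(\Gamma)\le\lambda(\Gamma)\le(2\kappa(\Gamma))^C .
$$
So for two groups the Shannon inequalities determine the optimal complexity
up to a fixed power. Neither non-Shannon inequalities nor non-linear schemes
can gain more than that. Theorem \ref{thm:curve} gives the corresponding
statement for the continuous problem in two dimensions. The constant $C$ is
large, and we give no bound on the length of the secret.

Section \ref{sec:EL} passes from access structures to entropy-like
functions. Section \ref{sec:moves} contains the analytic part of the proof.
It shows that the corners of a staircase fall into few classes, each of
which can be straightened by cheap M\"obius moves. The decomposition into
nested intervals used there resembles the infinitesimal earthquake theorem
\cite{gardiner}. Section \ref{sec:bundles} turns the moves into operations
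on vector bundles. Algebraic curves have been used in secret sharing before
\cite{CC}; here they serve to transform one scheme into another. The maximal
rank property behind this step is due to Giuffrida, Maggioni and Re
\cite{GMR}. The schemes are assembled in Section \ref{sec:schemes}, and
Section \ref{sec:conclusion} lists open problems.

\section{Staircases and entropy-like functions}\label{sec:EL}

Points of the plane are ordered coordinatewise. We write $|z|$ for the
maximum norm, $e_1,e_2$ for the unit vectors, and $\one=(1,1)$. Logarithms
are natural, and all constants in $O(\cdot)$ are absolute.

Let the two groups have sizes $n_1$ and $n_2$. A coalition with $x$ members
from the first group and $y$ from the second has \emph{type} $(x,y)$. The
maximal unqualified types form an antichain $A_\Gamma$, and the minimal
qualified types form an antichain $B_\Gamma$. Their elements are the
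\emph{corners} of $\Gamma$.

The entropy-like (EL) functions of \cite{cont} live on the non-negative
quadrant and vanish at zero. It is convenient to use the whole plane and to
drop the normalization.

\begin{definition}
A function $f:\R^2\to\R$ is \emph{$c$-admissible} if it is submodular,
concave in each variable, and its one-sided partial derivatives lie in
$[0,c]$.
\end{definition}

Write $u^-,u^+$ for the left and right derivatives of $f$ in $x$, and
$v^-,v^+$ for those in $y$. They are non-increasing in both coordinates, and
$f$ is concave along every non-negative direction \cite[Claim 1]{cont}. For
$r\ge0$ the two \emph{windows} at $z$ are the intervals
\begin{align*}
 \cU(z,r)&=[u^+(z+r\one),\,u^-(z-r\one)],\\
 \cV(z,r)&=[v^+(z+r\one),\,v^-(z-r\one)].
\end{align*}
They contain all slopes of $f$ in the square of radius $r$ around $z$. Their
lengths for $r=0$ are the \emph{jumps} of $f$ at $z$.

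\begin{remark}\label{rem:extend}
Suppose $f$ is submodular and separately concave on
$[x_0,x_1]\times[y_0,y_1]$, with $x$-slopes in $[u_0,u_1]$ and $y$-slopes in
$[v_0,v_1]$. Let $\pi$ be the coordinatewise projection to this box. Then
\begin{align*}
 f(\pi(x,y))&-u_1(x_0-x)_++u_0(x-x_1)_+\\
            &-v_1(y_0-y)_++v_0(y-y_1)_+
\end{align*}
extends $f$ to the plane with the same properties.
\end{remark}

\begin{lemma}\label{lem:flux}
Let $f$ be $c$-admissible and $z'=z+(w,-h)$ with $w,h\ge0$. If
$\cU(z,r)\cap\cU(z',r')$ contains an interval of length $\omega$, then
$$
 \omega(w-r-r')\le c(h+r+r').
$$
The same holds for $\cV$ with $w$ and $h$ exchanged.
\end{lemma}
\begin{proof}
Assume $w>r+r'$. Take the rectangle with upper left corner $z+r\one$ and
lower right corner $z'-r'\one$. The increment of $f$ along the bottom side
exceeds that along the top by at least $\omega$ times the width. This excess
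is also the difference between the increments along the vertical sides,
which is at most $c$ times the height.
\end{proof}

\begin{definition}
A finite antichain $P\subset\R^2$ is \emph{$c$-feasible} if some
$c$-admissible function has both jumps at least $1$ at every point of $P$.
It is \emph{$L$-regular} if the coordinate differences $w,h$ of any two of
its points satisfy $1/L\le w/h\le L$.
\end{definition}

\begin{claim}\label{claim:basic}
{\upshape(a)} A $c$-feasible set is the union of at most $4c^2$ sets which
are $2c$-regular.

{\upshape(b)} An antichain obtained by adding one point to a $c$-feasible
set is $(c+1)$-feasible.

{\upshape(c)} $A_\Gamma$ and $B_\Gamma$ are $(\kappa(\Gamma)+2)$-feasible.
\end{claim}
\begin{proof}
(a) Each of $\cU(z,0)$ and $\cV(z,0)$ contains an interval $[j/2,(j+1)/2]$
with integer $j$. Classify the points by these two intervals and apply Lemma
\ref{lem:flux}.

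(b) For the new point $(x_0,y_0)$ add $\min(x,x_0)+\min(y,y_0)$ to the
function.

(c) Take an optimal polymatroid in which the secret has rank $1$. After
averaging over the permutations of each group, ranks depend only on types
\cite{FMPV,CMP}. Let $f$ be the rank of a coalition and $\hat f$ its rank
together with the secret. Then $\hat f=f$ at qualified types and
$\hat f=f+1$ at the others. Both functions are submodular and separately
concave on the grid, with increments in $[0,\kappa]$. Interpolate them
bilinearly, and extend them by Remark \ref{rem:extend} with outer slopes $0$
and $\kappa$.

Let $b\in B_\Gamma$ have positive coordinates. The left slope of $f$ at $b$
exceeds that of $\hat f$ by $1$, while their right slopes agree. So $f$ has
a jump of at least $1$, and this holds in both directions. Let
$a\in A_\Gamma$ have $x<n_1$ and $y<n_2$. The left slopes at $a$ agree,
while the right slope of $\hat f$ is smaller by $1$. So $\hat f$ has both
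jumps at least $1$. At most two corners of each kind remain, and (b) applies
to them.
\end{proof}

\section{Straightening the corners}\label{sec:moves}

In this section the points of an antichain are written as $(q,-p)$, so $q$
is an increasing function of $p$. We build such functions from simple
pieces.

A \emph{move} on the closed interval $J=[s,e]$ is the identity outside $J$,
and on $J$ it is the increasing M\"obius map that fixes $s$ and $e$ and has
derivative $\exp\tau$ at $s$. Its \emph{weight} is $|\tau|$, and all its
slopes lie between $\exp(-|\tau|)$ and $\exp|\tau|$. It is the time $\tau$
flow of the vector field $P_J/|J|$, where
$$
 P_J(t)=(t-s)_+(e-t)_+ .
$$
When a sequence of moves is applied to a point, the \emph{exposure} of the
point is the total weight of those moves whose interval contains its current
position.

\begin{definition}
Let $I$ be a bounded open interval. For increasing tuples
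$\mathbf t,\mathbf t'$ in $I$ of equal length, let
$d(\mathbf t,\mathbf t')$ be the infimum of all $T$ such that a finite
sequence of moves inside $I$ takes $\mathbf t$ to $\mathbf t'$ with every
exposure at most $T$. For an increasing homeomorphism $g$ of $\R$ which is
the identity outside $I$, put
$$
 \|g\|_I=\sup\nolimits_{\mathbf t}\, d(\mathbf t,g(\mathbf t)).
$$
\end{definition}

Clearly $d$ is symmetric and satisfies the triangle inequality, so
$\|g\circ g'\|_I\le\|g\|_I+\|g'\|_I$. If $g$ is composed of maps supported
on disjoint open subintervals of $I$, then $\|g\|_I$ is at most the
\emph{maximum} of their norms on those subintervals.

An \emph{atom} on a compact interval $K$ is a Lipschitz function
$\varphi:K\to\R$, together with a closed interval $J\subseteq K$ outside
which it vanishes. Its weight is $\sup|\varphi'|$ plus the total variation
of $\varphi'$. A finite family of atoms has \emph{load} at most $M$ if, for
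every $t$, the atoms whose interval contains $t$ have total weight at most
$M$.

\begin{lemma}\label{lem:flow}
Let $g_\theta$, $0\le\theta\le1$, be increasing homeomorphisms which are the
identity outside $I$. Suppose $g_0$ is the identity and $g_\theta(t)$ is
continuously differentiable in $\theta$ for each $t$. Suppose the velocity
$(\partial_\theta g_\theta)\circ g_\theta^{-1}$ is a sum of atoms on
$\bar I$ which vanish at the ends of $I$ and have load at most $M(\theta)$,
where $M$ is continuous. Then $\|g_1\|_I\le2\int_0^1M$.
\end{lemma}
\begin{proof}
Fix a tuple and let $\mathbf t(\theta)$ be its image under $g_\theta$. Using
one small move around each point shows that $d$ is locally bounded by a
multiple of the Euclidean distance.

Fix $\theta$. Replace every atom by its piecewise linear interpolant at the
points of $\mathbf t(\theta)$ and at the ends of its interval $[s,e]$. If
such an end is an end of $I$, move it slightly inwards, keeping the value
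zero; this changes the weight arbitrarily little. The interpolant is a
combination of the tent functions
$$
 (P_{[s,e]}-P_{[s,\xi]}-P_{[\xi,e]})/(e-s),
$$
whose slope drops by $1$ at $\xi$. The absolute values of the coefficients
add up to at most the weight. So on $\mathbf t(\theta)$ the velocity equals
a finite sum $\sum\rho_JP_J$ in which $\sum_{J\ni t}|\rho_J||J|$ exceeds
$2M(\theta)$ by as little as we wish.

The moves with parameters $\eps\rho_J|J|$ take $\mathbf t(\theta)$ to
$\mathbf t(\theta+\eps)+o(\eps)$. For small $\eps$ a point meets only
intervals which contain its initial position. Hence the continuous function
$d(\mathbf t(0),\mathbf t(\theta))$ has upper right derivative at most
$2M(\theta)$.
\end{proof}

\begin{lemma}\label{lem:PL}
Let $g$ be an increasing piecewise linear homeomorphism which is the
identity outside $I$.

{\upshape(a)} If $\log g'$ has total variation $T$ on $I$, then
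$\|g\|_I=O(T)$.

{\upshape(b)} Suppose the slopes of $g$ lie in $[1/L,L]$, and
$|g(p)-p|\le M\max(|J|,|g(J)|)$ whenever $p$ is an end of a linear piece
$J\subseteq\bar I$. Then $\|g\|_I=O(M\log2L)$.
\end{lemma}
\begin{proof}
(a) Let $g_\theta'$ be proportional to $(g')^\theta$ on $I$. The derivative
of the velocity has mean zero and total variation $T$. So the velocity is a
single atom of weight at most $2T$.

(b) Let $g_\theta(t)=(1-\theta)t+\theta g(t)$, and put
$m(\theta)=\max(1/L,\min(\theta,1-\theta))$. Then
$|g_\theta(J)|\ge m(\theta)\max(|J|,|g(J)|)$. The velocity is a sum of
tents, each supported on two adjacent pieces and having slopes at most
$M/m(\theta)$ in absolute value. The load is $O(M/m(\theta))$, and its
integral is $O(M\log2L)$.
\end{proof}

The next lemma treats points near which almost the whole range of slopes is
concentrated.

\begin{lemma}\label{lem:heavy}
There is an absolute constant $0<\eta\le1/12$ with the following property.
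Let $f$ be $1$-admissible, and let the points $z_i=(q_i,-p_i)$, with
$p_1<\dots<p_n$, form an antichain in $[-r,r]^2$, where $r>0$. Suppose
$\cU(z_i,R_i)$ and $\cV(z_i,R_i)$ have length at least $1-\eta$, and
$R_i\le\eta|z_i-z_j|$ for $j\ne i$. Let $g$ be the identity outside
$I=(-10r,10r)$ and interpolate linearly between the values $g(p_i)=q_i$.
Then the slopes of $g$ lie in $[1/2,2]$, and $\|g\|_I=O(1)$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:flux} with $\omega=1-2\eta$. For any two of the points,
the smaller coordinate difference is at least $1-6\eta$ times the larger
one. This gives the claim about slopes; for the two outer pieces it is
clear.

We use Lemma \ref{lem:flow} with $g_\theta(t)=(1-\theta)t+\theta g(t)$. Fix
$\theta$. Exchanging the coordinates of the plane if necessary, assume
$\theta\le1/2$. The velocity is piecewise linear, with value $q_i-p_i$ at
the knot $t_i=(1-\theta)p_i+\theta q_i$. If $n=1$ it is one atom of bounded
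weight, so let $n>1$. For a function on the knots, let $\cN$ be the infimum
of the loads of the families of atoms on $[t_1,t_n]$ whose sum takes the
given values at the knots. This is a finite seminorm. We show that
$\cN(q-p)\le1$.

\emph{Step 1: a convex function.} Put
$$
 k(q,t)=-f\big(q,(\theta q-t)/(1-\theta)\big).
$$
It is convex in each variable, since $f$ is concave along non-negative
directions. Write $k_i=k(q_i,t_i)=-f(z_i)$, and $k_{ij}=k(q_j,t_i)$ for
$i<j$. Above $z_i+R_i\one$ the right slopes of $f$ are at most $\eta$. Hence
for $z\ge z_i$,
$$
 0\le f(z)-f(z_i)\le2R_i+\eta\|z-z_i\|_1 .
$$
Both $q_j-q_i$ and $|z_j-z_i|$ are within a factor $2$ of $t_j-t_i$.
Therefore
\begin{equation}\label{eq:small}
 k_i-k_{ij},\ \ k_j-k_{ij}\ \in\ [0,\,8\eta(t_j-t_i)].
\end{equation}

\emph{Step 2: nested intervals.} Say that a function $G(q,t)$, affine in
each variable, \emph{fits} the index interval $[s,e]$ if
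$G(q_i,t_i)\le k_i$ for $s\le i\le e$, with equality at $s$ and $e$, and
$G(q_e,t_s)\ge k_{se}$.

Let $k_m$ be the smallest of the $k_i$. For $i\ge m$ take the greatest
convex minorant of $k_i$ as a function of $t_i$. For $i\le m$ take it as a
function of $q_i$. The first is non-decreasing and the second is
non-increasing. By (\ref{eq:small}) their slopes are $O(\eta)$, and each of
their linear pieces fits the interval between its two contact points.

Suppose $G$ fits $[s,e]$ and $e>s+1$. Choose the largest $\rho\ge0$ for
which
$$
 \tilde G=G+\rho(q_e-q)(t-t_s)
$$
satisfies $\tilde G(q_i,t_i)\le k_i$ for $s<i<e$, and choose an index $i$
with equality. On the segments from $(q_e,t_s)$ to $(q_s,t_s)$ and to
$(q_e,t_e)$, the function $\tilde G$ is affine, $k$ is convex, and
$k\le\tilde G$ at the ends. So $k\le\tilde G$ on both segments, and
$\tilde G$ fits both $[s,i]$ and $[i,e]$. Continue with these two intervals.

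The result is a family of intervals $J=[t_s,t_e]$, any two of which are
nested or have disjoint interiors, and coefficients $\rho_J\ge0$ such that
\begin{equation}\label{eq:decomp}
 k_i=\psi_1(q_i)+\psi_2(t_i)+\sum_{J\ni t_i}\rho_J(q_e-q_i)(t_i-t_s).
\end{equation}
Here $\psi_1$ and $\psi_2$ are, up to an additive constant, the two
minorants continued as constants.

Suppose an interval $[s',e']$ was split at $i$. As $\tilde G$ fits both
parts, (\ref{eq:small}) gives
\begin{align*}
 \tilde G(q_i,t_i)-\tilde G(q_{e'},t_i)&\le8\eta(t_{e'}-t_i),\\
 \tilde G(q_i,t_i)-\tilde G(q_i,t_{s'})&\le8\eta(t_i-t_{s'}).
\end{align*}
The initial linear piece contributes a non-negative amount to both left
sides. Summing over this interval and all its ancestors $J=[t_s,t_e]$, we
get $\sum\rho_J(t_i-t_s)\le16\eta$ and $\sum\rho_J(q_e-q_i)\le8\eta$. Thus
$\sum\rho_J|J|\le32\eta$ along every chain. The intervals containing a given
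point form at most two chains, so
\begin{equation}\label{eq:chain}
 \sum_{J\ni t}\rho_J|J|\le64\eta\quad\text{for all }t.
\end{equation}

\emph{Step 3: a self-improving estimate.} Since $q=t+(1-\theta)(q-p)$, on
the knots $q$ is a sum of atoms $\varphi$ with load at most
$M=\cN(q-p)+2$. Substitute this sum into (\ref{eq:decomp}). An interval
$J=[t_s,t_e]$ and an atom $\varphi$ of weight $\beta$ contribute the
function equal to
$$
 \rho_J\big(\varphi(t_e)-\varphi(t)\big)(t-t_s)
$$
on $J$ and to zero elsewhere. This is an atom of weight
$O(\rho_J|J|\beta)$. If the interval of $\varphi$ contains $t_e$, give the
new atom the interval $J$. Otherwise give it the intersection of the two
intervals. For a fixed $J\ni t$, only those $\varphi$ whose interval
contains $t$ or $t_e$ add to the load at $t$. By (\ref{eq:chain}) the total
load is $O(\eta M)$.

Up to a constant, $\psi_1(q)$ is a sum of terms $\rho_e(q_e-q)_+$ with
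$\rho_e\ge0$ and $\sum\rho_e=O(\eta)$. The same argument applies, with the
atoms equal to $\rho_e(\varphi(t_e)-\varphi(t))$ on $[t_1,t_e]$. Finally,
$\psi_2$ is a single atom of weight $O(\eta)$. So the values $f(z_i)$ have
seminorm $O(\eta M)$.

The function $f^*(x,y)=f(-x,-y)+x+y$ satisfies the assumptions of the lemma
at the points $-z_i$. So the values $f^*(-z_i)$ also have seminorm
$O(\eta M)$. As $q_i-p_i=f(z_i)-f^*(-z_i)$,
$$
 \cN(q-p)\le O(\eta)\,(\cN(q-p)+2).
$$
For small enough $\eta$ this gives $\cN(q-p)\le1$.

\emph{Step 4: extension to $I$.} Take a family for $q-p$ of load at most
$2$. Merge the atoms whose interval contains $t_1$ or $t_n$ into one atom.
It has weight at most $4$, and its end values are at most $2r$ in absolute
value. Continue it linearly to zero at the ends of $I$, and continue the
other atoms by zero. Then replace each atom by its linear interpolant at the
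knots and the ends of $I$. This does not increase weights, and at most
triples the load. The velocity is now a sum of atoms of load $O(1)$, and
Lemma \ref{lem:flow} applies.
\end{proof}

The general case follows by induction on the size of the jumps relative to
the range of slopes.

\begin{theorem}\label{thm:straight}
There is an absolute constant $C_0$ with the following property. Let $f$ be
$1$-admissible with $\cU(0,r)=\cV(0,r)=[0,1]$, where $r>0$. Let
$P\subset[-r,r]^2$ be a finite antichain at whose points the two jumps of
$f$ are at least $\alpha$ and $\beta$, where $0<\alpha,\beta\le1$. Put
$\Lambda=2/(\alpha\beta)$ and $I=(-10r,10r)$.

Then $P$ splits into at most $\Lambda^{C_0}$ classes, and for each class
there is a $g$ with $\|g\|_I\le C_0\log\Lambda$ such that $g(p)=q$ for all
points $(q,-p)$ of the class.
\end{theorem}
\begin{proof}
We may assume the theorem when $\Lambda$ is smaller by a fixed factor. This
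induction terminates because $\Lambda\ge2$.

\emph{Step 1: radii.} Choose $0<\eps\le r$ not exceeding any distance
between points of $P$. Let $R_0(z)$ be the infimum of the radii at which
both windows at $z$ have length at least $1-\eta$. Put $R=R_0+\eps$. This
function is $1$-Lipschitz, and $R\le3r$ on $P$.

For $z\in P$ let $\delta=\delta(z)$ be the largest number $2^{-j}$,
$j\ge10$, such that both windows of radius $\delta R(z)$ have length at
least $100\delta$. It exists because the jumps are positive. Denote these
two lengths by $\alpha_z$ and $\beta_z$, and put $\nu=\eta/7$.

If $\delta<2^{-10}$, then by maximality
$\alpha\beta\le\alpha_z\beta_z\le200\delta\le\delta^\nu$. Suppose
$\delta=2^{-10}$ and another point of $P$ lies within $\delta R(z)$ of $z$.
Then $\eps\le\delta R(z)$, so $\delta R(z)<R_0(z)$ and
$\alpha_z\beta_z\le1-\eta\le\delta^\nu$. Thus $\delta^\nu\Lambda\ge1$ in all
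cases, and
\begin{equation}\label{eq:drop}
 \alpha_z\beta_z\le\delta^\nu
\end{equation}
unless $z$ is the only point of $P$ within $\delta R(z)$ of $z$.

\emph{Step 2: clusters.} Each window of radius $\delta R(z)$ contains an
interval $[50\delta j,50\delta(j+1)]$ with integer $j$. Sort the points by
$\delta$ and by these two intervals. For each $\delta$ there are at most
$\delta^{-2}$ sorts. Within a sort, repeatedly pick a remaining point $z$ as
a \emph{center}, and remove its \emph{cluster}, which consists of the
remaining points within $\delta R(z)$ of $z$.

Join two centers of the same sort if $|z-z'|<\max(R(z),R(z'))/2$. The
neighbors of $z$ lie within $R(z)$ of it and have $R\ge R(z)/2$. Hence their
distances from each other and from $z$ exceed $\delta R(z)/2$. Greedy
coloring therefore uses at most $25\delta^{-2}$ colors. For each $\delta$ we
get at most $25\delta^{-4}$ \emph{families} of clusters, one for each sort
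and color.

Fix a family, with centers $z_i=(q_i,-p_i)$ in increasing order of $p_i$.
Write $R_i,\alpha_i,\beta_i$ for the values at $z_i$, and $r_i=\delta R_i$.
Two centers at distance $D$ satisfy $R_i,R_j\le2D$. By Lemma \ref{lem:flux}
with $\omega=50\delta$, both of their coordinate differences are at least
\begin{equation}\label{eq:gap}
 50\delta(1-4\delta)D-4\delta D\ge40\delta D\ge20\max(r_i,r_j).
\end{equation}
The distances of $p_i$ and $q_i$ from the ends of $I$ lie in $[9r,11r]$, so
they too exceed $20r_i$.

\emph{Step 3: moving the centers.} Go through the centers in increasing
order of $R_i$. Select $z_i$ if no center selected earlier is within
$R_i/\eta$ of it. Lemma \ref{lem:heavy} applies to the selected centers. It
gives a map $g_0$ of norm $O(1)$ with slopes in $[1/2,2]$. Every $z_i$ is
within $R_i/\eta$ of a selected center, so
$$
 |q_i-g_0(p_i)|\le3R_i/\eta .
$$
Let $g_1$ be the identity outside $I$ and interpolate linearly between the
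values $g_1(g_0(p_i))=q_i$. By (\ref{eq:gap}) its slopes lie in
$[\delta,1/\delta]$. Each piece $J$ ending at $g_0(p_i)$ has
$\max(|J|,|g_1(J)|)\ge R_i/4$. By Lemma \ref{lem:PL}(b), the map
$\bar g=g_1\circ g_0$ has norm $O(\log1/\delta)$. It sends $p_i$ to $q_i$.
On each \emph{gap}, that is, each component of
$I\setminus\{p_1,p_2,\dots\}$, it is linear with slope in
$[\delta,1/\delta]$.

\emph{Step 4: inside the clusters.} Suppose the cluster of $z_i$ has more
than one point. Restrict $f$ to the square of radius $r_i$ around $z_i$.
Extend it by Remark \ref{rem:extend}, using the ends of the two windows as
outer slopes; the jumps in the square do not decrease. Subtract a linear
function to make the smallest slopes zero, move $z_i$ to the origin, and
multiply the two coordinates by $\alpha_i$ and $\beta_i$.

The result satisfies the assumptions of the theorem with radius $r_i$ and
jumps $\alpha/\alpha_i$, $\beta/\beta_i$. By (\ref{eq:drop}) its parameter
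is at most $\delta^\nu\Lambda$. So the cluster splits into at most
$(\delta^\nu\Lambda)^{C_0}$ classes. Each class has a map $\gamma_i$ of norm
at most $C_0\log(\delta^\nu\Lambda)$ on $(-10r_i,10r_i)$ such that
$$
 \gamma_i\big(\beta_i(p-p_i)\big)=\alpha_i(q-q_i)
$$
for its points $(q,-p)$. For a one-point cluster the identity does this.

Number the classes of each cluster, and unite the classes with the same
number throughout the family. Fix such a union, and let $\gamma_i$ be the
identity for the clusters it misses. Define three maps.
\begin{itemize}
\item $g_2$ sends $p_i+t$ to $p_i+\beta_it$ for $|t|\le r_i$.
\item $g_3$ sends $p_i+t$ to $p_i+\gamma_i(t)$ for $|t|<10r_i$, and is the
identity elsewhere. These intervals are disjoint by (\ref{eq:gap}).
\item $g_4$ sends $p_i+\alpha_it$ to $\bar g^{-1}(q_i+t)$ for $|t|\le r_i$.
\end{itemize}
Complete $g_2$ and $g_4$ linearly on the rest of each gap, and as the
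identity outside $I$. By (\ref{eq:gap}), at each end of a gap the prescribed
part and its image take up at most a twentieth of the gap. So on each gap
these maps have at most three pieces, with slopes in
$[\delta^2,\delta^{-2}]$. By Lemma \ref{lem:PL}(a) their norms are
$O(\log1/\delta)$.

The map $g=\bar g\circ g_4\circ g_3\circ g_2$ sends $p$ to $q$ throughout
the union, and
$$
 \|g\|_I\le C_1\log(1/\delta)+C_0\log(\delta^\nu\Lambda),
$$
where $C_1$ does not depend on $C_0$. The total number of classes is at most
$\sum_\delta25\delta^{-4}(\delta^\nu\Lambda)^{C_0}$. Both required bounds
hold when $\nu C_0\ge\max(5,C_1)$.
\end{proof}

\begin{remark}\label{rem:straight}
Let $P$ be $c$-feasible with $c\ge2$. Divide the function by $c$, restrict
it to a large square, and extend it with outer slopes $0$ and $1$. Theorem
\ref{thm:straight} splits $P$ into $c^{O(1)}$ classes, each with a map of
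norm $O(\log c)$. From now on the interval $I$ is omitted from the notation.
\end{remark}

\section{Moves and vector bundles}\label{sec:bundles}

Let $\F$ be the algebraic closure of a finite field. We use standard facts
about curves and sheaf cohomology \cite{hartshorne}. Every vector bundle on
$\PP^1$ over $\F$ is a direct sum of line bundles $\cO(a)$, and
$h^0(\cO(a))=(a+1)_+$. So the degrees of the summands of $E$ are determined
by the numbers $h^0(E(-j))$.

Let $\pi_1,\pi_2:\cC\to\PP^1$ be finite maps from a smooth connected
projective curve, and let $\mathcal L$ be a line bundle on $\cC$. The
functor
$$
 E\mapsto\pi_{2*}(\pi_1^*E\otimes\mathcal L)
$$
takes vector bundles to vector bundles, and is exact on coherent sheaves. In
particular it preserves direct sums, inclusions, and intersections of
subsheaves. It multiplies ranks by $\deg\pi_2$ and lengths of torsion
sheaves by $\deg\pi_1$.

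\begin{definition}
A \emph{transform of size $d$} is a composition of such functors which
multiplies both ranks and lengths by $d$.
\end{definition}

\begin{lemma}\label{lem:curve}
Let $0\le\ell<m$ be integers, and put $\mu(a)=m+\ell-m\ell/a$. For any
finite set of integers $a$ there is a transform $\Phi$ of size $m$ with the
following properties on that set.

{\upshape(a)} If $a\le\ell$ or $a\ge m$, then $\Phi\cO(a)=\cO(a)^m$.

{\upshape(b)} If $\ell<a<m$, then $\Phi\cO(a)$ is the sum of
$\cO(\ell)^{m-a}$ and of $a$ line bundles whose degrees are
$\lfloor\mu(a)\rfloor$ or $\lceil\mu(a)\rceil$, with mean $\mu(a)$.
\end{lemma}
\begin{proof}
Let $\cC\subset\PP^1\times\PP^1$ be defined by a general form $F$ of
bidegree $(m,m)$. It is smooth and connected. Let $\pi_1,\pi_2$ be its
projections, and put $E_a=\pi_{2*}\cO_\cC(a-1,m)$. For $0\le a\le m$,
pushing forward the sequence
$$
 0\to\cO(a-1-m,0)\to\cO(a-1,m)\to\cO_\cC(a-1,m)\to0
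$$
shows that $E_a$ has the subbundle $\cO(m)^a$ with quotient $\cO^{m-a}$.
This extension splits, so $E_a=\cO(m)^a\oplus\cO^{m-a}$.

For the other values of $a$ in our set we claim that $E_a=\cO(a)^m$. This is
a case of the maximal rank theorem of \cite{GMR}; the following proof works
in every characteristic. The bundle $E_a$ has rank $m$ and degree $ma$, so
it is enough to show that $\cO_\cC(a-1,m-1-a)$ has no non-zero section.
Exchanging the two factors replaces $a$ by $m-a$, so assume $a>m$. We need
multiplication by $F$ to be injective from $H^1(\cO(a-1-m,-1-a))$ to
$H^1(\cO(a-1,m-1-a))$. These spaces have monomial bases $w_1^iw_2^j$ with
\begin{align*}
 &0\le i<a-m, &&-a\le j<0, \quad\text{and}\\
 &0\le i<a,   &&m-a\le j<0,
\end{align*}
respectively. Products outside the second range count as zero.

Injectivity is an open condition on $F$, so one example suffices. Take
$F=\sum_{k=0}^m c_kw_1^kw_2^{m-k}$. It maps total degree $s$ to total degree
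$s+m$. In degree $s$ of the source, $i$ runs from $\max(0,s+1)$ to
$\min(a-m-1,s+a)$. In degree $s+m$ of the target, $i'$ runs from
$\max(0,s+m+1)$ to $\min(a-1,s+a)$. The second range is the first one
shifted by $k=\min(m,(s+m+1)_+)$. So the block $(c_{i'-i})$ is square, and
$c_k$ occurs exactly on its diagonal. Its determinant is a non-zero
polynomial in $c_0,\dots,c_m$. This proves the claim.

Let $D$ be a general effective divisor of degree $m\ell$ on $\cC$, and
define $\Phi$ by $\mathcal L=\cO_\cC(-1,m+\ell)(-D)$. Vanishing at a general
point lowers the dimension of a non-zero space of sections by one. Hence
$$
 h^0\big((\Phi\cO(a))(-\ell-j-1)\big)=\big(h^0(E_a(-j-1))-m\ell\big)_+ .
$$
Only finitely many $j$ impose a condition on $D$, as the formula is
automatic for large $|j|$. In case (a) the right side is $m(a-\ell-j)_+$. In
case (b) it is
$$
 (m-a)(-j)_++a\,(\mu(a)-\ell-j)_+ .
$$
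These values determine the stated decompositions.
\end{proof}

Twisting before and after $\Phi$ translates the interval $[\ell,m]$ by any
integer. The functor $E\mapsto(\Phi(E^\vee))^\vee$ has the same effect
reflected by $a\mapsto-a$. By duality for finite maps it is also a transform
of size $m$.

For $\ell=0$ the lemma describes unbiased rounding to the ends of an
interval. For $\ell>0$ the function $\mu$ is the move on $[\ell,m]$ of
weight $\log(m/\ell)$. The next two lemmas use these two cases.

\begin{lemma}\label{lem:interp}
Given integers $x_1<\dots<x_n$ and finitely many bundles $E$, there is a
transform $\Psi$, of some size $d'$, such that for each $E$ and each integer
$x\in[x_1,x_n]$ the number $h^0((\Psi E)(-x))/d'$ is the linear
interpolation at $x$ of the values $h^0(E(-x_i))$.
\end{lemma}
\begin{proof}
Compose the transforms with $\ell=0$ for the intervals $[x_i-1,x_{i+1}-1]$.
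A summand $\cO(a)$ contributes $(a+1-x)_+$ to $h^0(E(-x))$. If $a+1$ lies
between consecutive $x_i$, it is replaced by a mixture of these two values
with the same mean. This keeps the normalized contribution at every $x_i$
and makes it linear in between.
\end{proof}

\begin{lemma}\label{lem:simulate}
Let $\|g\|<T$, and let $Z$ be a finite set of integers on which $g$ takes
integer values. There is a transform $\Phi$, of some size $d$, such that for
every $p\in Z$ the bundle $\Phi\cO(p+1)$ has at least $e^{-4T}d/2$ more
summands of degree at least $g(p)$ than $\Phi\cO(p)$ has.
\end{lemma}
\begin{proof}
Choose moves of non-zero weight whose composition agrees with $g$ on
$Z\cup(Z+1)$, with exposures at most $T$. A move changes the distance
between two points only if it exposes one of them. So
\begin{equation}\label{eq:stretch}
 g(p+1)-g(p)\ge e^{-2T}\qquad(p\in Z).
\end{equation}

Let $N$ be large. First pull back along $w\mapsto w^N$, which takes $\cO(p)$
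to $\cO(Np)$. Then apply one transform from Lemma \ref{lem:curve} for each
move, valid for all degrees that occur at that stage. For a move on $J$ with
parameter $\tau>0$, choose $\ell$ and $m$ such that, as $N\to\infty$, we
have $m/\ell\to e^\tau$, and a translate of $[\ell,m]$ divided by $N$ tends
to $J$. For $\tau<0$ use the reflected transform. Finally, twist by $N-1$
and push forward along $w\mapsto w^N$. This takes $\cO(a)$ to
$\bigoplus_{j=0}^{N-1}\cO(\lfloor(a+j)/N\rfloor)$. The composition is a
transform.

Follow the degree of a uniformly chosen summand. Each stage acts on it as a
random \emph{non-decreasing} map, independently of the other stages. For
Lemma \ref{lem:curve}, take independent uniform $\omega,\omega'\in[0,1)$.
Fix every $a$ outside $(\ell,m)$. Send $a\in(\ell,m)$ to
$\lfloor\mu(a)+\omega'\rfloor$ if $\omega<a/m$, and to $\ell$ otherwise.
Call the last case a failure. With probability at least $\ell/m$ no point
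fails. For the final stage use a common uniform $j$.

Start from $p$ and $p+1$. As long as neither fails, their positions divided
by $N$ follow the exact trajectories up to $o(1)$. Exposure was defined with
closed intervals, so for large $N$ they can fail only at moves counted in
their exposures. Thus with probability at least $e^{-2T}-o(1)$ they reach
the final stage at $Ng(p)+o(N)$ and $Ng(p+1)+o(N)$. By (\ref{eq:stretch}),
with conditional probability at least $e^{-2T}-o(1)$ the first then ends at
or below $g(p)$ and the second ends above it.

The composed random map $G$ is non-decreasing. Therefore
$$
 \Pr[G(p+1)>g(p)]-\Pr[G(p)>g(p)]\ge e^{-4T}-o(1).
$$
A last twist by $-1$ gives the statement.
\end{proof}

\section{The schemes}\label{sec:schemes}

A linear scheme consists of a finite-dimensional space $V$, a linear share
map on $V$ for each participant, and a linear secret map. The
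\emph{uncertainty} of a coalition is the dimension of the image, under the
secret map, of the common kernel of its share maps. A scheme over $\F$ is
defined over a finite subfield. For a uniform vector over that subfield, the
uncertainty is the conditional entropy of the secret, measured in field
symbols.

For sets $A,B$ of types, consider the schemes in which coalitions with type
in $A$ learn nothing, and those with type in $B$ have uncertainty zero. Let
$\lambda(A,B)$ be the infimum of their complexities. Then
$\lambda(\Gamma)\le\lambda(A_\Gamma,B_\Gamma)$. The following facts are
standard; (c) is Stinson's decomposition \cite{stinson}.

\begin{claim}\label{claim:combine}
{\upshape(a)} If a scheme has shares of dimension at most $d$, uncertainty
zero on $B$, and uncertainty at least $s>0$ on $A$, then
$\lambda(A,B)\le d/s$.

{\upshape(b)} $\lambda(A\cup A',B)\le\lambda(A,B)+\lambda(A',B)$.

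{\upshape(c)} If $B_1,\dots,B_k$ cover each point of $B$ at least $j$ times,
then $\lambda(A,B)\le\sum_i\lambda(A,B_i)/j$.
\end{claim}
\begin{proof}
For (a), compose the secret map with a general linear map to
$\F^{\lceil s\rceil}$. For (b) and (c), first make the secret sizes equal by
taking direct sums. In (b), share two random summands of the secret
independently. In (c), encode a secret of $j$ blocks into $k$ blocks by a
Reed--Solomon code, and share each block with independent randomness.
\end{proof}

Write $x(z),y(z)$ for the coordinates of $z$. For an antichain $B'$ of
types, let $A_\eps(B')$ be the set of types $a$ for which there are
consecutive points $b,b'$ of $B'$ with $x(b)\le x(a)<x(b')$, $y(a)<y(b)$,
and
$$
 x(b')-x(a)\ge\eps\,(x(b')-x(b)).
$$

\begin{lemma}\label{lem:scheme}
Let $B$ be an antichain of types with $g(-y(b))=x(b)$ for all $b\in B$,
where $\|g\|<T$. Then $B$ splits into $O(e^{4T})$ classes such that, for
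every subset $B'$ of a class and every $\eps>0$,
$$
 \lambda(A_\eps(B'),B')\le4e^{4T}/\eps .
$$
\end{lemma}
\begin{proof}
Take $\Phi$ of size $d$ from Lemma \ref{lem:simulate}, and put
$s=e^{-4T}d/4$. Let $n(x,y)$ be the number of summands of $\Phi\cO(-y)$ of
degree at least $x$. Then $n(b-e_2)\ge n(b)+2s$ for $b\in B$. Classify the
points by $\lfloor n(b)/s\rfloor$. Fix a class, and let $k$ be the maximum
of $n(b)$ on it. All its points satisfy
\begin{equation}\label{eq:level}
 n(b)\le k,\qquad n(b-e_2)\ge k+s .
\end{equation}

Identify the members of the second group with distinct points of $\PP^1$.
For a set $Y$ of them put $E_Y=\Phi\cO(-Y)$, a subsheaf of $E=\Phi\cO$. By
exactness $E_Y=\bigcap_{j\in Y}E_{\{j\}}$, and each $E/E_{\{j\}}$ has length
$d$. Choose a point $o$ outside the supports of these quotients, so that all
$E_Y$ have the same fiber at $o$. The sections of $E_Y(-x)$ span a subspace
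of dimension $n(x,|Y|)$ in this fiber. In particular $n(x,y)$ is
non-increasing in $y$.

Let $W$ be a general subspace of codimension $k$ in the fiber. Let
$E'\subseteq E''\subseteq E$ consist of the local sections whose value at
$o$ is zero, respectively lies in $W$. Put $E'_Y=E'\cap E_Y$ and
$E''_Y=E''\cap E_Y$. For $0\le x\le n_1$,
\begin{equation}\label{eq:signal}
 h^0(E''_Y(-x))-h^0(E'_Y(-x))=(n(x,|Y|)-k)_+ .
\end{equation}

We may assume $|B'|\ge2$. Take $\Psi$ of size $d'$ from Lemma
\ref{lem:interp}, for all these bundles and for the $x$-coordinates of $B'$.
The scheme has $V=H^0(\Psi E'')$.
\begin{itemize}
\item The secret is the image of the section in $\Psi E''/\Psi E'$.
\item Member $j$ of the second group receives its image in
$\Psi E''/\Psi E''_{\{j\}}$.
\item Members of the first group receive its values at distinct points
outside the supports of all these quotients.
\end{itemize}
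Every share has dimension at most $dd'$.

For a coalition $(X,Y)$, the common kernel of the share maps is
$H^0((\Psi E''_Y)(-X))$. The part of it on which the secret vanishes is
$H^0((\Psi E'_Y)(-X))$. So the uncertainty is $d'$ times the linear
interpolation of (\ref{eq:signal}) between the $x$-coordinates of $B'$,
whenever $|X|$ lies in their range. By (\ref{eq:level}) it is zero on $B'$.
For $a\in A_\eps(B')$, the interpolation gives weight at least $\eps$ to
$x(b)$, and $n(x(b),y(a))\ge n(b-e_2)\ge k+s$. So there the uncertainty is
at least $\eps sd'$. Claim \ref{claim:combine}(a) finishes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that every bipartite access structure
$\Gamma$ has the following properties.

{\upshape(a)} If $A_\Gamma$ and $B_\Gamma$ are $c$-feasible and $c\ge2$,
then $\lambda(\Gamma)<c^C$.

{\upshape(b)} $\lambda(\Gamma)<(2\kappa(\Gamma))^C$.
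\end{theorem}
\begin{proof}
By Claim \ref{claim:basic}(c), part (b) follows from (a) after enlarging
$C$. To prove (a), put $L=2c$ and $\eps=1/(4L^2)$. Split $A_\Gamma$ and
$B_\Gamma$ into $L$-regular classes by Claim \ref{claim:basic}(a). Refine
the partition of $B_\Gamma$ by Remark \ref{rem:straight} and Lemma
\ref{lem:scheme}. Refine it once more in the same way with the two groups
exchanged. There are $c^{O(1)}$ classes. By Claim \ref{claim:combine} it is
enough to show that $\lambda(A,B)\le c^{O(1)}$ for a class
$A\subseteq A_\Gamma$ and a class $B\subseteq B_\Gamma$.

Let $a\in A$ and $b\in B$. We cannot have $b\le a$. Nor can both coordinates
of $b$ exceed those of $a$, because $a+e_1$ would be qualified and $b$ is
minimal. So either $x(b)\le x(a)$ and $y(b)>y(a)$, in which case $b$ is
\emph{before} $a$, or $x(b)>x(a)$ and $y(b)\le y(a)$, in which case $b$ is
\emph{after} $a$.

Consider points $b$ and $b'=b+(w,-h)$ of $B$ with $w,h>0$. Call this pair
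\emph{bad} if there is a witness $a\in A$, with $b$ before it and $b'$ after
it, such that
$$
 x(b')-x(a)<\eps w\quad\text{and}\quad y(b)-y(a)<\eps h .
$$

Suppose a non-empty $B'\subseteq B$ contains no bad pair. The points
$a\in A$ with no point of $B'$ before them are separated from $B'$ by a
threshold scheme in the first group. Those with no point of $B'$ after them
are separated by a threshold scheme in the second group. Every other $a$
lies between consecutive points of $B'$. As that pair is not bad, $a$
belongs to $A_\eps(B')$ or to its counterpart with the groups exchanged. By
Lemma \ref{lem:scheme} and Claim \ref{claim:combine}(b),
\begin{equation}\label{eq:good}
 \lambda(A,B')\le c^{O(1)} .
\end{equation}

It remains to cover $B$ by such sets. Take two bad pairs with the same first
point, with widths $w\le w'$ and witnesses $a,a'$. As $B$ is $L$-regular,
$|y(a)-y(a')|\le\eps Lw'$. As $A$ is $L$-regular, $|x(a)-x(a')|\le w'/4$. On
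the other hand $x(a')-x(a)\ge(1-\eps)w'-w$. Hence $w\ge w'/2$.
Symmetrically, two bad pairs with the same second point have heights within
a factor $2$, and thus widths within a factor $2L^2$. So the widths of the
bad pairs containing a given point fall into $O(\log c)$ ranges
$[2^j,2^{j+1})$.

Give each bad pair $b,b'$ with width in $[2^j,2^{j+1})$ a \emph{tag}, which
is a multiple of $2^j$ in $(x(b),x(b')]$. For each $j$, at most two such
numbers are possible on either side of a given point. So the pairs
containing a point $b$ have only $O(\log c)$ distinct tags. Toss a fair coin
for every integer that occurs as a tag. Keep $b$ if all its tags greater
than $x(b)$ show heads and all its other tags show tails.

The two points of a bad pair need opposite outcomes of the same coin, so the
set of kept points contains no bad pair. Each point is kept with probability
at least $c^{-O(1)}$. Apply Claim \ref{claim:combine}(c) and (\ref{eq:good})
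to the list of all outcomes.
\end{proof}

As an example, take a regular staircase whose steps have width $w$ and
height $h$. Apart from at most two points, the corners of each kind lie on a
line $hx+wy=M$. The function $\min(hx+wy,M)/\min(w,h)$ has both jumps at
least $1$ on that line. So $\lambda$ is bounded by a polynomial in
$\max(w/h,h/w)$, whatever the number of steps. For $w=h$, the case whose
Shannon complexity was computed in \cite{CMP}, it is bounded by an absolute
constant.

We return to the continuous problem of \cite{cont}. Let $S$ be an s-surface
in the plane, that is, a smooth curve joining the two positive half-axes
whose normals have strictly positive coordinates. An EL function is feasible
for $S$ if both its jumps are at least $1$ at all points of $S$ with
positive coordinates. Its cost is the larger of its partial derivatives at
zero, and $\OPT(S)\in[1,\infty]$ is the infimum of the costs of feasible
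functions. Let $\Gamma_N$ be the bipartite structure whose unqualified types
are those on or below the dilated curve $NS$, with group sizes larger than
the intercepts of $NS$.

\begin{theorem}\label{thm:curve}
There is an absolute constant $C$ such that, for every s-surface $S$ in the
plane,
\begin{align*}
 \OPT(S)&\le\liminf_{N\to\infty}\sigma(\Gamma_N)\\
        &\le\sup_N\lambda(\Gamma_N)\le(2\,\OPT(S))^C .
\end{align*}
\end{theorem}
\begin{proof}
Let $f$ be feasible with finite cost $c$. Extend it to negative coordinates
with slope $c$, as in Remark \ref{rem:extend}. On the integer lattice put
$$
 \tilde f(z)=\sum_{e\in\{-1,0,1\}^2}Nf((z+e)/N),
$$
and interpolate bilinearly. This function is $9c$-admissible.

Let $z$ be a corner of $\Gamma_N$ with both coordinates at least $2$. The
curve $NS$ meets the segment from $z-e_1$ to $z+e_1$. The $x$-jump of
$\tilde f$ at $z$ is at least the slope of $Nf(\cdot/N)$ on $[z-2e_1,z-e_1]$
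minus its slope on $[z+e_1,z+2e_1]$, and hence at least $1$. The same holds
vertically. At most four corners of each kind remain. So both sets of
corners are $(9c+4)$-feasible, and Theorem \ref{thm:main}(a) gives the last
inequality.

For the first inequality, suppose $\liminf\kappa(\Gamma_N)=c$ is finite. Let
$f_N$ be the extended rank function from the proof of Claim
\ref{claim:basic}(c). Along a suitable subsequence, the functions
$f_N(Nz)/N$ converge locally uniformly on the quadrant to an EL function $f$
of cost at most $c$. In any row or column of the grid, an increment of $f_N$
between unqualified neighbors exceeds every increment between qualified
neighbors by at least $1$ \cite[Lemma 3.1(d)]{CMP}.

Let $z\in S$ have positive coordinates, and let $t>0$ be small. In the
limit, the slope of $f$ on $[z-2te_i,z-te_i]$ exceeds its slope on
$[z+te_i,z+2te_i]$ by at least $1$. Letting $t\to0$ shows that $f$ is
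feasible. Thus $\OPT(S)\le\liminf\kappa(\Gamma_N)$, and
$\kappa\le\sigma\le\lambda$ gives the rest.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For two groups, a solution of the Shannon inequalities, discrete or
continuous, can be converted into perfect linear schemes at a polynomial
loss. The proof loses a constant factor each time the range of slopes
shrinks by a constant factor. We do not know whether this loss is necessary.

\begin{problem}
Is $\lambda(\Gamma)=O(\kappa(\Gamma))$ for all bipartite structures?
\end{problem}

Theorem \ref{thm:curve} concerns perfect schemes, which must follow the
lattice staircase exactly. The continuous problem ignores this fine
structure, so it may describe schemes with a gap more precisely.

\begin{problem}
Impose no condition on the types within distance $\eps N$ of the planar
curve $NS$. Does the optimal complexity tend to $\OPT(S)$ when first
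$N\to\infty$ and then $\eps\to0$?
\end{problem}

Sizes of transforms multiply under composition, which makes the secrets in
our schemes very long.

\begin{problem}
Can the bound of Theorem \ref{thm:main} be achieved with secrets whose
length is polynomial in the number of participants?
\end{problem}

Finally, the proof treats the boundary of the structure as a map from one
line to another. This has no direct analog for more groups.

\begin{problem}
For a fixed number $k\ge3$ of groups, is $\sigma$ bounded by a function of
$\kappa$ and $k$?
\end{problem}

\end{document}
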